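# Universal Approximation by Slow Oscillators Using Integration by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

A bank of oscillators can follow any continuous trajectory over a finite time, even if its frequencies are confined to a narrow band or to one convergent sequence. Baldi and Hornik proved this by duality and complex analysis, and also by reduction to polynomials. Both arguments, and the shorter variants known to us, end by invoking another completeness theorem: Fourier uniqueness or the Weierstrass theorem. We give a short proof that needs neither. If a nonzero signal were orthogonal to all the oscillators, integration by parts would show that its successive integrals shrink at most geometrically, whereas successive integrals always shrink factorially. The same argument gives the optimal order of mean-square approximation of continuously differentiable targets, for any choice of distinct frequencies in a fixed band.

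## 1 INTRODUCTION: APPROXIMATION BY SLOW OSCILLATORS

One way of making a neural circuit trace a prescribed curve is to add up the outputs of several simple oscillators. Fourier series do this with unbounded frequencies, but a physical oscillator can be tuned only over a limited range. Baldi and Hornik [2] showed that a limited range is enough. It is natural to prove such a result by deducing it from a classical density theorem, but the reason for the density then stays inside that theorem. Here we prove it directly.

Fix $T>0$. All functions are complex-valued and defined on $[0,T]$. We wish to approximate a target $f$ by the output

$$g_n=\sum_{k=1}^n\alpha_ku_k,\qquad u_k(t)=e^{2\pi i\lambda_kt}, \tag{1}$$

of a bank of oscillators with real frequencies $\lambda_k$ and constant complex coefficients $\alpha_k$. We write $\|v\|_\infty$ for the uniform norm, and

$$\langle v,w\rangle=\int_0^Tv(t)\overline{w(t)}\,dt,\qquad \|v\|=\langle v,v\rangle^{1/2}.$$

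Section 2 compares three routes to the result. Section 3 contains the statements and proofs, and does not depend on Section 2.

## 2 THREE ROUTES TO UNIVERSAL APPROXIMATION

### 2.1 DUALITY APPROACH

The main proof in [2] is by contradiction. If approximation fails, the Hahn–Banach and Riesz representation theorems provide a nonzero measure that annihilates every $u_k$. Its Fourier transform is entire and its zeros accumulate, so it vanishes by the identity theorem. The uniqueness theorem for Fourier transforms of measures then makes the measure zero. The argument is brief because it rests on these four theorems, and the last of them is the dual form of universal approximation with unrestricted frequencies.

### 2.2 POLYNOMIAL APPROACHES

A second argument in [2], which follows Stinchcombe and White [8], approximates each polynomial by slow oscillators, using a Taylor expansion and a Vandermonde system.

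The quickest reduction we know, and the closest earlier work, comes from nonharmonic Fourier series (see Young [10, Chapter 3]). If the closed span of some oscillators with nonzero frequencies contains the constant $1$, then it is stable under integration, and so contains all polynomials.

Either way, the Weierstrass theorem remains to be proved, and that is where the difficulty lies. Indeed, it follows back from the oscillator theorem merely by truncating the exponential series. Its usual proofs construct and estimate a special approximant, such as a peaked kernel, the Bernstein polynomials, or a series for $|t|$ (see [6] for a review).

### 2.3 NORM COMPARISON APPROACH

We keep the idea of repeated integration, but apply it to a signal that the oscillators miss, and compare the norms of its integrals. No approximant has to be designed. One use of the Cauchy–Schwarz inequality and the bound $t^n/n!$ for an $n$-fold integral take the place of the construction and its estimates.

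The ingredients are classical. Eq. 3 below is the inequality $\|v'\|^2\le\|v\|\,\|v''\|$ in its easy case, with no boundary terms (compare [5, Chapter VII]). Our use of it is an elementary form of a principle from the theory of Volterra operators [3]: a self-adjoint operator with spectral radius zero is zero. The passage from mean-square to uniform approximation by one integration is the device of Szász [9] in his proof of Müntz's theorem (see [1, 6]). Our contribution is to combine these into a proof that calls on no earlier completeness theorem for polynomials or exponentials.

## 3 UNIVERSAL APPROXIMATION AND RATES

The following are the three theorems of [2], with the same numbering. The second is the main one.

**Theorem 1** *Given $a<b$, a continuous $f$ on $[0,T]$ and $\epsilon>0$, some sum $g_n$ as in Eq. 1, with all its frequencies in $[a,b]$, satisfies $\|f-g_n\|_\infty<\epsilon$.*

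The frequencies can also be prescribed in advance.

**Theorem 2** *Suppose that $\lambda_1,\lambda_2,\ldots$ has a finite accumulation point.¹ Given a continuous $f$ on $[0,T]$ and $\epsilon>0$, there are $n$ and $\alpha_1,\ldots,\alpha_n$ for which $\|f-g_n\|_\infty<\epsilon$.*

The error can also be measured in other norms.

**Theorem 3** *Let $\mu$ be a finite Borel measure on $[0,T]$ and let $1\le p<\infty$. The sums $g_n$ of either theorem above are dense in $L^p(\mu)$.*

To prove Theorem 2 we use the basic rules of integration, the Cauchy–Schwarz inequality, and orthogonal projection: if a linear subspace of $L^2[0,T]$ is not dense, then some nonzero function is orthogonal to it.

Let $\lambda$ be the accumulation point. Multiplication by $e^{-2\pi i\lambda t}$ preserves uniform distances and shifts all frequencies by $-\lambda$. Unwanted oscillators can be given zero coefficients. We may therefore assume that $\lambda_k\to0$ and that no $\lambda_k$ is zero. With $z_k=2\pi i\lambda_k$, all we shall need to know about the oscillators is that

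$$u_k\to1\ \text{uniformly},\qquad u_k'=z_ku_k,\qquad z_k\ne0. \tag{2}$$

*Mean-square approximation.* Suppose that some nonzero $h_0\in L^2[0,T]$ is orthogonal to every $u_k$, and put

$$h_{n+1}(t)=\int_0^th_n(s)\,ds.$$

No $h_n$ is zero, since $h_{n+1}'=h_n$ almost everywhere. If $h_n$ is orthogonal to every $u_k$, then

$$h_{n+1}(T)=\langle h_n,1\rangle=\lim_k\,\langle h_n,u_k\rangle=0.$$

As $h_{n+1}(0)=0$ too, integration by parts gives $\langle h_{n+1},z_ku_k\rangle=-\langle h_n,u_k\rangle=0$, so $h_{n+1}$ is again orthogonal to every $u_k$. By induction, $h_1,h_2,\ldots$ all vanish at both ends of the interval. Integrating by parts once more, we get for $n\ge1$

$$\|h_n\|^2=\langle h_{n+1}',h_n\rangle=-\langle h_{n+1},h_{n-1}\rangle\le\|h_{n+1}\|\,\|h_{n-1}\|. \tag{3}$$

Thus the ratios $\|h_{n+1}\|/\|h_n\|$ never decrease, and all are at least $q=\|h_1\|/\|h_0\|>0$. On the other hand, integrating the bound $|h_1|\le\|h_1\|_\infty$ repeatedly gives $|h_{n+1}(t)|\le\|h_1\|_\infty\,t^n/n!$. Hence

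$$q^n\|h_1\|\le\|h_{n+1}\|\le\sqrt T\,\|h_1\|_\infty\frac{T^n}{n!}, \tag{4}$$

which is false for large $n$. So the span of the $u_k$ is dense in $L^2[0,T]$.

*Uniform approximation.* By uniform continuity, we may assume that $f$ is continuous and piecewise linear. Choose a finite sum $v=\sum\beta_ku_k$ with $\sqrt T\,\|f'-v\|<\epsilon/2$. By the Cauchy–Schwarz inequality, $f(t)$ is uniformly within $\epsilon/2$ of

$$f(0)+\int_0^tv(s)\,ds=c+\sum\frac{\beta_k}{z_k}u_k(t),$$

where $c$ is a constant. Replace $c$ by $cu_m$, with $m$ so large that $\|c-cu_m\|_\infty<\epsilon/2$. This proves Theorem 2. ∎

Theorem 1 is the case $\lambda_k=a+(b-a)/k$. Theorem 3 follows because continuous functions are dense in $L^p(\mu)$ [7, Theorems 2.18 and 3.14], and $\|v\|_{L^p(\mu)}\le\mu([0,T])^{1/p}\|v\|_\infty$. This completes the proofs of all three theorems.

One may also ask how many oscillators are needed. It is shown in [2] that oscillators match the rates of polynomials when their frequencies are allowed to coalesce. Stopping our argument after $n$ integrations gives a complementary bound, in which the frequencies are fixed and the coefficients are found by least squares.

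**Theorem 4** *Let $\lambda_1<\cdots<\lambda_n$, put $W=2\pi(\lambda_n-\lambda_1)$, and suppose that $n>eTW$. If $f$ is continuously differentiable, its orthogonal projection $g_n$ on the span of $u_1,\ldots,u_n$ satisfies*

$$\|f-g_n\|\le\frac{eT}{n-eTW}\,\|f'-2\pi i\lambda_1f\|.$$

To see this, we tune the $k$-th integration to the $k$-th frequency, as in von Golitschek's proof of Müntz's theorem [4]. Put $z_k=2\pi i\lambda_k$ and $D_kv=v'-z_kv$. Since $z_k$ is imaginary, $\langle D_kv,w\rangle=-\langle v,D_kw\rangle$ whenever $v,w$ are continuously differentiable and $v$ vanishes at both ends. Let $h_0=f-g_n$, which we may assume nonzero, and define

$$h_k(t)=\int_0^te^{z_k(t-s)}h_{k-1}(s)\,ds,\qquad 1\le k\le n.$$

Then $h_k(0)=0$ and $D_kh_k=h_{k-1}$, so no $h_k$ is zero. If $h_{k-1}$ is orthogonal to $u_k,\ldots,u_n$, then

$$h_k(T)=u_k(T)\langle h_{k-1},u_k\rangle=0,\qquad \langle h_k,(z_j-z_k)u_j\rangle=-\langle h_{k-1},u_j\rangle=0\quad(j>k).$$

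By induction, $h_1,\ldots,h_n$ vanish at both ends. For $1\le k<n$, the counterpart of Eq. 3 is

$$\|h_k\|^2=-\langle h_{k+1},D_{k+1}h_k\rangle\le\|h_{k+1}\|\bigl(\|h_{k-1}\|+|z_{k+1}-z_k|\,\|h_k\|\bigr).$$

In terms of $r_k=\|h_{k-1}\|/\|h_k\|$, this says that $r_{k+1}\le r_k+2\pi(\lambda_{k+1}-\lambda_k)$. Hence every $r_k$ is at most $r_1+W$. On the other hand, iterating $|h_k(t)|\le\int_0^t|h_{k-1}(s)|\,ds$ gives

$$|h_n(t)|\le\int_0^t\frac{s^{n-1}}{(n-1)!}\,|h_0(t-s)|\,ds,$$

so $\|h_n\|\le\|h_0\|\,T^n/n!$ by Minkowski's inequality. Therefore

$$(r_1+W)^n\ge r_1\cdots r_n=\frac{\|h_0\|}{\|h_n\|}\ge\frac{n!}{T^n}\ge\Bigl(\frac n{eT}\Bigr)^n,$$

that is, $r_1\ge n/(eT)-W$. Finally, since $h_0$ is orthogonal to $g_n$,

$$\|h_0\|^2=\langle h_0,f\rangle=-\langle h_1,D_1f\rangle\le\frac{\|h_0\|}{r_1}\,\|D_1f\|,$$

which proves Theorem 4. ∎

The order $1/n$ cannot be improved. The functions $u_1(t)\sum_{j=0}^nc_j\cos(\pi jt/T)$ form a space of dimension $n+1$, so some nonzero $f$ among them is orthogonal to $u_1,\ldots,u_n$. For this $f$ we have $g_n=0$, and the orthogonality of the cosines and of the sines gives $\|f\|\ge T\|D_1f\|/(\pi n)$.

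Notice also that Theorem 4 can replace the mean-square step in the proof of Theorem 2. One only has to start the uniform step from a twice continuously differentiable $f$, obtained by extending the target continuously and averaging it twice over short intervals. In that form the proof uses only Riemann integrals of continuous functions and projection on a finite-dimensional space.

## 4 CONCLUSION

Universal approximation by slow oscillators follows from the elementary facts in Eq. 2 and a comparison of $q^n$ with $T^n/n!$. The proof uses no Hahn–Banach theorem, representing measure, analytic continuation, Fourier transform or polynomial approximation. The Weierstrass theorem, on which the earlier elementary proofs rest, becomes a corollary.

Some questions are not settled by this method. Theorem 4 bounds the number of oscillators but not the size of their coefficients, an issue already raised in [2]. Can a similar comparison of norms give the best error under a bound on the coefficients? And what is the best constant in Theorem 4?

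## Footnotes

¹ That is, some number $\lambda$ is the limit of a subsequence whose terms all differ from $\lambda$. The proof of Theorem 2 also covers complex frequencies, since multiplication by $e^{-2\pi i\lambda t}$ then changes uniform distances by at most a fixed factor in either direction.
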